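# Exact penalty functions for minimization over convex sets via Hessian bounds near the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Peng obtained a continuously differentiable exact penalty function for minimizing a $C^2$ function $f$ over a closed convex set $X\subset\mathbb R^n$, assuming that the Hessian of $f$ is bounded on $\mathbb R^n$. We remove this assumption by using a point-dependent penalty parameter, computed from bounds for the derivatives of $f$ on balls. The resulting $C^1$ function preserves stationary points, their values, and local and global minimizers. We then determine where a bound has to be known. Suppose that $X$ has interior points and that the only prior information about $f$ is a continuous bound for the norm of its Hessian on a closed set $C$. Such a penalty function can be computed, at each point, from finitely many evaluations of $f$ and its derivatives if and only if $C$ contains a neighborhood, relative to $X$, of the boundary of $X$. In that case first-order data at four feasible points, two of them fixed, are enough.

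## 1 Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and let $f\in C^2(\mathbb R^n)$. We study the problem

$$\min_{x\in X} f(x), \tag{1}$$

whose stationary points are the solutions $x\in X$ of the variational inequality

$$(y-x)^T\nabla f(x)\ge 0\quad\text{for all } y\in X. \tag{2}$$

An exact penalty function replaces (1) by one unconstrained problem; see [4] for the classical notions of exactness. We call $P\in C^1(\mathbb R^n)$ *fully exact* for (1) if it has the following properties.

- (E1) $\nabla P(x)=0$ if and only if $x$ solves (2), and $P(x)=f(x)$ at these points.
- (E2) The local minimizers of $P$ in $\mathbb R^n$ are precisely those of $f$ in $X$.
- (E3) The same is true of global minimizers, and $\inf_{\mathbb R^n}P=\inf_X f$.

Li and Peng [9] subtracted Fukushima's regularized gap function [5] from $f$, which gives

$$P_\alpha(x)=f(x)+\min_{y\in X}\Big\{(y-x)^T\nabla f(x)+\frac1{2\alpha}\|y-x\|^2\Big\}. \tag{3}$$

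Their main result [9, Theorem 11], together with the statements leading to it, shows that $P_\alpha$ is fully exact if $\alpha\|\nabla^2f(x)\|<1$ for all $x\in\mathbb R^n$. They left open how to proceed when the Hessian is unbounded. In that case every constant $\alpha>0$ may fail. For $f(x)=x^4$ and $X=[-1,1]$, we have $P_\alpha(x)=-3x^4-4x^3+(x+1)^2/(2\alpha)$ for large $x$, so $P_\alpha$ is unbounded below.

The function (3) is now known as a forward–backward envelope, and its theory has been extended to composite problems whose smooth part has a Lipschitz gradient [10, 13, 14, 16]. The closest results for unbounded Hessians concern the Bregman envelope of Ahookhosh, Themelis and Patrinos [1], whose differentiability is studied further in [8]. It replaces the projection by a Bregman subproblem, and its global exactness rests on a kernel whose curvature dominates that of $f$ throughout the interior of the kernel's domain. Other powers of the norm are used in [7]. De Marchi and Themelis [3] handle locally Lipschitz gradients by changing $\alpha$, and hence the envelope, during the iterations. If differentiability is given up, no bound is needed: the function $f(\Pi_X(x))+d_X(x)$ studied by Norkin [12] preserves local and global minimizers and their values. Here $\Pi_X$ is the projection onto $X$ and $d_X$ is the distance to $X$.

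Our purpose is to find out where the curvature of $f$ must be known in order to construct a fully exact function. We first show that (3), with a suitable function $\alpha(x)$, is fully exact for every $f$ and $X$ (Theorem 5). Then, for a closed set $C\subset\mathbb R^n$ and a continuous function $M:C\to[0,\infty)$, we consider the class

$$\mathcal F(C,M)=\{f\in C^2(\mathbb R^n):\ \|\nabla^2f(x)\|\le M(x)\text{ for all }x\in C\}.$$

A *finite rule* on this class assigns to each member $f$ a function $P_f:\mathbb R^n\to\mathbb R$ with the following property. For each $f$ and $x$ there is a finite set $Q(f,x)$ such that $P_g(x)=P_f(x)$ for every member $g$ that coincides with $f$ near $Q(f,x)$. This covers every deterministic procedure that stops after finitely many evaluations of $f$ and its derivatives, adaptive line searches included. Computations that involve only $X$, $C$ and $M$ are not restricted.

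Our main result (Theorem 11) states that, if $X$ has interior points, a finite rule with fully exact values exists if and only if $C$ contains a neighborhood of the boundary $\partial X$ relative to $X$. The neighborhood may be arbitrarily thin, and $M$ may grow arbitrarily fast at infinity. No bound is needed in the rest of $X$ or outside $X$, and $f$ is evaluated only at feasible points.

Several ingredients come from earlier work. We compare minimizers as in [9]. Point-dependent penalty weights occur in [2, 4], and radial retraction onto the feasible set occurs in [12]. Lemma 7 adapts the classical extension by reflection [6]. The necessity proof modifies $f$ away from the points where it has been evaluated, a standard device in complexity theory and global optimization [11, 15].

Section 2 treats the gradient and the stationary points of the penalty function, and Sect. 3 treats its minimizers. The characterization is proved in Sect. 4. Section 5 gives explicit formulas in three cases, and Sect. 6 concludes.

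## 2 Gradient and stationary points

We write $DF$ for the Jacobian of a map $F$, $[x,y]$ for a segment, and $\langle x\rangle=\sqrt{1+\|x\|^2}$. We use the standard facts that $\Pi_X$ is nonexpansive and that $\frac12d_X^2$ is $C^1$ with gradient $x-\Pi_X(x)$.

We generalize (3) in two ways. An *extension pair* for $f$ consists of $C^1$ maps $u:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^n$ such that $u=f$ and $\nabla u=F=\nabla f$ on $X$. A *parameter function* is a $C^1$ function $\alpha:\mathbb R^n\to[0,\infty)$ whose zeros, if any, lie in $\operatorname{int}X$. Given these, put

$$H(x)=\Pi_X(x-\alpha(x)F(x)),\qquad r(x)=x-H(x),$$

and

$$P(x)=\begin{cases}u(x)-F(x)^Tr(x)+\dfrac{\|r(x)\|^2}{2\alpha(x)},&\alpha(x)>0,\\ f(x),&\alpha(x)=0.\end{cases} \tag{4}$$

The role of the Hessian bound is played by

$$L(x)=\max_{\|v\|=1}v^TDF(x)v+\frac{\|\nabla u(x)-F(x)\|}{d_X(x)}, \tag{5}$$

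where the quotient is defined as $0$ on $X$. For $(u,F)=(f,\nabla f)$ and $\alpha>0$, the function (4) is (3) with $\alpha=\alpha(x)$, and $L(x)=\lambda_{\max}(\nabla^2f(x))$.

Nonexpansiveness gives

$$\|H(x)-\Pi_X(x)\|\le\alpha(x)\|F(x)\|. \tag{6}$$

Hence every point of $[x,H(x)]$ lies within distance $\alpha(x)\|F(x)\|$ of $[x,\Pi_X(x)]$.

**Lemma 1** *The function $P$ is $C^1$. Where $\alpha=0$, we have $\nabla P=\nabla f$. Where $\alpha>0$,*

$$\nabla P=\nabla u-F+\frac r\alpha-DF^Tr-\frac{\|r\|^2}{2\alpha^2}\nabla\alpha. \tag{7}$$

*Proof* Near a zero of $\alpha$, both $x$ and $x-\alpha F$ lie in $X$, so $P=f-\frac\alpha2\|\nabla f\|^2$. This function is $C^1$. Its gradient at the zero is $\nabla f$, because $\alpha\ge0$ forces $\nabla\alpha=0$ there.

Where $\alpha>0$, completing the square gives

$$P=u-\frac\alpha2\|F\|^2+\frac1{2\alpha}d_X^2(x-\alpha F),$$

which is also $C^1$. With $w=r-\alpha F$, the chain rule yields

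$$\nabla P=\nabla u+\frac w\alpha-DF^T(w+\alpha F)-\frac{\alpha^2\|F\|^2+2\alpha F^Tw+\|w\|^2}{2\alpha^2}\nabla\alpha.$$

This is (7). □

The next theorem controls the last term of (7).

**Theorem 2** *Suppose that, whenever $\alpha(x)>0$,*

$$\nabla\alpha(x)^T(x-\Pi_X(x))\le0, \tag{8}$$

$$\alpha(x)L(x)+\tfrac12\|\nabla\alpha(x)\|\,\|F(x)\|<1. \tag{9}$$

*Then $P$ satisfies* (E1).

*Proof* If $\alpha(x)=0$, then $x\in\operatorname{int}X$, and the assertion at $x$ follows from Lemma 1. Let $\alpha(x)>0$. By the variational characterization of $\Pi_X$, the point $x$ solves (2) if and only if $r(x)=0$. In that case (4) and (7) give $P(x)=f(x)$ and $\nabla P(x)=0$.

Suppose that $r\ne0$. By (6) and (8), $\nabla\alpha^Tr\le\alpha\|\nabla\alpha\|\|F\|$. Since $d_X(x)\le\|r\|$, we obtain from (5), (7) and (9)

$$r^T\nabla P\ge\frac{\|r\|^2}{\alpha}\Big(1-\alpha L-\frac12\|\nabla\alpha\|\|F\|\Big)>0.$$

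Thus $\nabla P(x)\neq0$. □

If $0\in X$, then $\|\Pi_X(x)\|\le\|x\|$ and $x^T(x-\Pi_X(x))\ge0$. In that case (8) holds whenever $\alpha$ agrees outside $X$ with a nonincreasing $C^1$ function of $\langle x\rangle$.

## 3 Global and local minimizers

We first place $P$ between two values of $f$.

**Lemma 3** *We have $P\le f$ on $X$. If*

$$\alpha(x)L(y)\le1\quad\text{whenever }\alpha(x)>0\text{ and }y\in[x,H(x)], \tag{10}$$

*then $P(x)\ge f(H(x))$ for all $x\in\mathbb R^n$.*

*Proof* Both statements are trivial where $\alpha=0$. Fix $x$ with $\alpha=\alpha(x)>0$. Then $P(x)$ is the minimum over $y\in X$ of $u(x)+F(x)^T(y-x)+\|y-x\|^2/(2\alpha)$. If $x\in X$, the choice $y=x$ gives $P(x)\le f(x)$.

Put $r=r(x)$ and $x_t=H(x)+tr$. Integrating the derivative of $u(x_t)-tF(x_t)^Tr$, we get

$$u(x)-F(x)^Tr-f(H(x))=\int_0^1\Big[(\nabla u(x_t)-F(x_t))^Tr-t\,r^TDF(x_t)r\Big]dt.$$

Since $d_X(x_t)\le t\|r\|$, the integrand is at least $-tL(x_t)\|r\|^2\ge-t\|r\|^2/\alpha$. The integral is therefore at least $-\|r\|^2/(2\alpha)$. □

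**Theorem 4** *If* (8), (9) *and* (10) *hold whenever $\alpha(x)>0$, then $P$ is fully exact for* (1).

*Proof* Theorem 2 gives (E1), and Lemma 3 gives $\inf P=\inf_Xf$.

Let $\bar x$ be a local (global) minimizer of $P$. By (E1), $\bar x\in X$ and $P(\bar x)=f(\bar x)$. Hence $f(x)\ge P(x)\ge f(\bar x)$ for all $x\in X$ near $\bar x$ (for all $x\in X$).

Conversely, let $\bar x$ be a local (global) minimizer of $f$ in $X$. It solves (2), so $H(\bar x)=\bar x$ and $P(\bar x)=f(\bar x)$. The map $H$ is continuous and takes values in $X$. Hence $P(x)\ge f(H(x))\ge P(\bar x)$ for all $x$ near $\bar x$ (for all $x$). □

For constant $\alpha$ and $(u,F)=(f,\nabla f)$, the hypotheses reduce to $\alpha\lambda_{\max}(\nabla^2f)<1$ on $\mathbb R^n$. With a variable parameter they can always be met. For a continuous nondecreasing function $m:[1,\infty)\to[1,\infty)$, define

$$a_m(s)=\frac12\int_s^\infty\frac{dt}{t^2m(t)},\qquad s\ge1.$$

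This function is $C^1$, and

$$0<a_m(s)\le\frac1{2m(s)},\qquad 0<-a_m'(s)\le\frac1{2m(s)}. \tag{11}$$

**Theorem 5** *Let $f\in C^2(\mathbb R^n)$ be arbitrary, and choose coordinates so that $0\in X$. Let $m$ be as above and satisfy*

$$\|\nabla f(x)\|\le m(t),\qquad\lambda_{\max}(\nabla^2f(x))\le m(t)\qquad\text{for }\|x\|\le t+1.$$

*Such an $m$ always exists, and* (3) *with $\alpha(x)=a_m(\langle x\rangle)$ is fully exact for* (1).

*Proof* One may take $m(t)=1+\max_{\|x\|\le t+1}(\|\nabla f(x)\|+\|\nabla^2f(x)\|)$. Condition (8) holds because $a_m$ is decreasing. By (11), both $\alpha\|\nabla f\|$ and $\|\nabla\alpha\|\|\nabla f\|$ are at most $1/2$. By (6), every $y\in[x,H(x)]$ satisfies $\|y\|\le\|x\|+1/2$, so $\alpha(x)L(y)\le1/2$. Thus (9) and (10) hold, and Theorem 4 applies. □

## 4 Hessian bounds near the boundary

Theorem 5 uses bounds on every ball. We remove those in the interior of $X$ by letting $\alpha$ vanish, and those outside $X$ by choosing the extension pair. The first step is the following lemma.

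**Lemma 6** *Let $0\in X$, and let $W$ be an open set containing $\mathbb R^n\setminus\operatorname{int}X$. Consider a family of functions $f$, each with an extension pair. Suppose that $L$ and $\|F\|$ are bounded above on each compact subset of $W$, uniformly over the family. Then there is one parameter function, vanishing outside $W$, for which* (4) *is fully exact for every member of the family.*

*Proof* Choose a smooth $\eta:\mathbb R^n\to[0,1]$ that equals $1$ outside $\operatorname{int}X$ and has closed support $K\subset W$. For each integer $k\ge1$, put $K_k=\{x\in K:\|x\|\le k\}$. Choose $\delta_k\in(0,1]$ so that the closed $\delta_k$-neighborhood $K_k'$ of $K_k$ lies in $W$. Let $\beta_k\ge1$ be a uniform upper bound for $L$ and $\|F\|$ on $K_k'$, and let $\gamma_k\ge1$ bound $1+\|\nabla\eta\|$ on $K_k$. Choose a continuous nondecreasing $m$ with $m(t)\ge\beta_k\gamma_k/\delta_k$ for $k=\lceil t\rceil$, and set

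$$\alpha(x)=\eta(x)\,a_m(\langle x\rangle).$$

This is a parameter function, and it satisfies (8) because $\eta=1$ outside $X$.

Let $\alpha(x)>0$ and $k=\lceil\langle x\rangle\rceil$. Then $[x,\Pi_X(x)]\subset K_k$. Indeed, if $x\in X$, the segment is the single point $x\in K_k$. Otherwise it avoids $\operatorname{int}X$ and its points have norm at most $\|x\|$.

By (11), $\alpha(x)\|F(x)\|\le\delta_k/2$, so (6) gives $[x,H(x)]\subset K_k'$. Hence $\alpha(x)L(y)\le1/2$ for $y$ in this segment. Moreover,

$$\|\nabla\alpha(x)\|\|F(x)\|\le\frac{\gamma_k\beta_k}{2m(\langle x\rangle)}\le\frac12.$$

Thus (9) and (10) hold, and Theorem 4 applies. □

Next we build extension pairs that use only feasible points.

**Lemma 7** *Let $z_1,z_2:\mathbb R^n\to X$ be continuous, equal to the identity on $X$, and $C^1$ outside $X$. Suppose that their Jacobians are bounded on bounded subsets of $\mathbb R^n\setminus X$, and that $2Dz_1(x)-Dz_2(x)\to I$ as $x\notin X$ tends to any point of $\partial X$. Then*

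$$u(x)=f(z_1)+\nabla f(z_1)^T(x-z_1),\qquad F(x)=2\nabla f(z_1)-\nabla f(z_2), \tag{12}$$

*with $z_i=z_i(x)$, is an extension pair. For $x\notin X$,*

$$\|DF(x)\|+\frac{\|\nabla u(x)-F(x)\|}{d_X(x)}\le\Gamma(x)\max_{y\in[z_1,z_2]}\|\nabla^2f(y)\|, \tag{13}$$

*where*

$$\Gamma(x)=2\|Dz_1\|+\|Dz_2\|+\frac{\|Dz_1\|\,\|x-z_1\|+\|z_1-z_2\|}{d_X(x)}.$$

*Proof* Outside $X$ we have

$$\nabla u=\nabla f(z_1)+Dz_1^T\nabla^2f(z_1)(x-z_1),\qquad DF=2\nabla^2f(z_1)Dz_1-\nabla^2f(z_2)Dz_2.$$

These formulas and the mean value inequality on $[z_1,z_2]$ give (13). They also show that $\nabla u(x)\to\nabla f(\bar x)$ and $DF(x)\to\nabla^2f(\bar x)$ as $x\notin X$ tends to $\bar x\in\partial X$.

Let $w$ be either $u-f$ or $F-\nabla f$. Then $w$ is continuous and vanishes on $X$, and its derivative outside $X$ tends to $0$ at $\bar x$. The mean value inequality on $[\Pi_X(x),x]$ gives $w(x)=o(\|x-\bar x\|)$. Hence $w$ is $C^1$ on $\mathbb R^n$, with zero derivative on $X$. □

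**Lemma 8** *Suppose that $X$ contains the closed ball of radius $\rho>0$ about $0$. Then*

$$z_1(x)=qx,\qquad z_2(x)=q^2x,\qquad q=\frac{\rho}{\rho+d_X(x)}, \tag{14}$$

*satisfy the hypotheses of Lemma 7, and $\Gamma(x)\le10\kappa^2$ for $x\notin X$, where $\kappa=\max\{1,\|z_1(x)\|/\rho\}$.*

*Proof* Let $d=d_X(x)>0$. The identity

$$z_1=q\,\Pi_X(x)+(1-q)\frac\rho d\,(x-\Pi_X(x))$$

expresses $z_1$ as a convex combination of points of $X$. So $z_1\in X$, and $z_2=qz_1\in X$.

Outside $X$ the function $q$ is $C^1$ and $\|\nabla q\|=q^2/\rho$. Consequently $\|x\|\|\nabla q\|\le\kappa$, $\|Dz_1\|\le2\kappa$ and $\|Dz_2\|\le3\kappa$. Also

$$\|z_1-z_2\|\le\|x-z_1\|=\frac d\rho\|z_1\|\le\kappa d.$$

Thus $\Gamma\le8\kappa+2\kappa^2\le10\kappa^2$. Finally, $2z_1-z_2=x-(1-q)^2x$, whose Jacobian tends to $I$ at each point of $\partial X$. □

We can now prove that a bound near the boundary is sufficient.

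**Theorem 9** *Suppose that $\operatorname{int}X\ne\emptyset$ and that $C$ contains a neighborhood of $\partial X$ relative to $X$. Then there is a finite rule on $\mathcal F(C,M)$ such that each $P_f$ is fully exact and equals $f$ on $X\setminus C$. Apart from fixed functions depending only on $X$, $C$ and $M$, computing $P_f(x)$ requires at most two projections onto $X$ and the values of $f$ and $\nabla f$ at no more than four points of $X$. Two of these points do not depend on $x$.*

*Proof* If $X=\mathbb R^n$, take $P_f=f$. Otherwise choose coordinates so that $0\in\operatorname{int}X$. Consider the interior of $C\cap X$ relative to $X$, and let $N$ be the union of those of its connected components that meet $\partial X$. Then $\partial X\subset N\subset C$, and $N$ is open relative to $X$ because $X$ is locally connected.

*Step 1: normalization.* The complement of $X$ is a union of open half-spaces. Disjoint open half-spaces have opposite normals, so no three are pairwise disjoint. Hence $\mathbb R^n\setminus X$ has at most two components, and so does its continuous image $\Pi_X(\mathbb R^n\setminus X)=\partial X$. We can therefore choose $b_1,b_2\in\partial X$ such that each component of $N$ contains one of them. Put

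$$\mathcal F_1=\{f\in\mathcal F(C,M):\ |f(b_i)|+\|\nabla f(b_i)\|\le1,\ i=1,2\}.$$

We claim that $S(x)=\sup_{f\in\mathcal F_1}(|f(x)|+\|\nabla f(x)\|)$ is bounded on compact subsets of $N$. Each point of $N$ is the center of a closed ball $B$ with $B\cap X\subset N$. The set $B\cap X$ is convex, and $M$ is bounded on it. By Taylor's formula, if $S$ is finite at one point of $B\cap X$, then it is bounded on $B\cap X$. Thus $\{x\in N:S(x)<\infty\}$ is open and closed in $N$. It contains $b_1$ and $b_2$, so it equals $N$, and the claim follows.

*Step 2: extension.* Let $z_1,z_2$ be given by (14). For $f\in\mathcal F_1$, denote the pair (12) by $(u_0,F_0)$. The set

$$U=\{x\in\mathbb R^n:[z_1(x),z_2(x)]\subset N\}$$

contains $\partial X$. It is open, since the segments are compact subsets of $X$ with continuously varying endpoints. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on a neighborhood of $X$ and has closed support in $U\cup\operatorname{int}X$. Then $(u,F)=(\chi u_0,\chi F_0)$ is an extension pair, and outside $X$,

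$$L\le\chi\Big(\|DF_0\|+\frac{\|\nabla u_0-F_0\|}{d_X}\Big)+\|\nabla\chi\|\Big(\|F_0\|+\frac{|u_0|}{d_X}\Big). \tag{15}$$

Let $B$ be any closed ball. The set $(B\cap\operatorname{supp}\chi)\setminus\operatorname{int}X$ is a compact subset of $U$, so the corresponding segments $[z_1,z_2]$ fill a compact subset of $N$. On that subset $f$, $\nabla f$ and $\nabla^2f$ are bounded uniformly over $\mathcal F_1$, by Step 1 and the continuity of $M$. Also $\|\nabla\chi\|/d_X$ is bounded on $B\setminus X$, because $\nabla\chi$ vanishes near $X$. By (13), (15) and Lemma 8, $L$ and $\|F\|$ are therefore uniformly bounded above on $B\setminus X$.

On $N$ we have $L\le M$ and $\|F\|\le S$. Hence the hypotheses of Lemma 6 hold for $\mathcal F_1$ and the open set $W=N\cup(\mathbb R^n\setminus X)$.

*Step 3: the rule.* Let $\alpha$ be the function given by Lemma 6. For $f\in\mathcal F(C,M)$, put

$$\sigma=1+\sum_{i=1}^2\big(|f(b_i)|+\|\nabla f(b_i)\|\big).$$

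Then $f/\sigma\in\mathcal F_1$. Let $P_f$ be $\sigma$ times the function (4) formed for $f/\sigma$. Full exactness is invariant under positive scaling, so $P_f$ is fully exact. Since $\alpha=0$ on $X\setminus N$, we have $P_f=f$ there. The functions $\chi$ and $\alpha$ do not depend on $f$. The formula uses $f$ and $\nabla f$ only at $b_1,b_2,z_1(x),z_2(x)$, and its only projections are $\Pi_X(x)$ and $H(x)$. □

If $X$ has empty interior and $C$ contains a neighborhood in $X$ of its relative boundary, we can apply Theorem 9 within the affine hull $A$ of $X$. This gives a function $P^A_f$ on $A$, and $P^A_f(\Pi_A(x))+d_A(x)^2$ is then fully exact on $\mathbb R^n$.

We turn to necessity. The next lemma shows that the equality $P_f=f$ at interior points outside $C$ is forced.

**Lemma 10** *Consider a finite rule on $\mathcal F(C,M)$ such that each $P_f$ is continuous, satisfies* (E2), *and equals $f$ at its local minimizers. Then $P_f\ge f$ on $(\operatorname{int}X)\setminus C$. If each $P_f$ is fully exact, then $P_f=f$ on this set.*

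*Proof* Fix $f$, a point $x\in(\operatorname{int}X)\setminus C$, and $\epsilon>0$. Choose a closed ball $B\subset(\operatorname{int}X)\setminus C$ centered at $x$ such that $B\cap Q(f,x)\subset\{x\}$ and $|f-f(x)|\le\epsilon$ on $B$. Let $B'$ be the concentric closed ball of half the radius. Choose a smooth $\psi:\mathbb R^n\to[0,1]$ that equals $1$ near $\partial B'$ and has compact support in $(\operatorname{int}B)\setminus\{x\}$. Define

$$g(y)=(1-\psi(y))f(y)+\psi(y)f(x).$$

Since $g=f$ near $C\cup Q(f,x)$, we have $g\in\mathcal F(C,M)$ and $P_g(x)=P_f(x)$. Moreover, $|g-f(x)|\le\epsilon$ on $B$.

The function $g$ is constant near $\partial B'$. Every point of this sphere is thus a local minimizer of $g$, and $P_g=f(x)$ on it. Let $y$ minimize $P_g$ over $B'$. If $y\in\partial B'$, then $P_g(y)=f(x)$. Otherwise $y$ is a local minimizer of $P_g$, and $P_g(y)=g(y)\ge f(x)-\epsilon$. In both cases $P_f(x)=P_g(x)\ge f(x)-\epsilon$.

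If $P_g$ is fully exact, the same argument applies to a maximizer of $P_g$ over $B'$, because an interior maximizer is stationary and (E1) gives its value. Hence $P_f(x)\le f(x)+\epsilon$. Let $\epsilon\to0$. □

Theorem 9 and Lemma 10 together yield the main result.

**Theorem 11** *Let $X$ be closed and convex with nonempty interior, let $C\subset\mathbb R^n$ be closed, and let $M:C\to[0,\infty)$ be continuous. The following statements are equivalent.*

(a) *There is a finite rule on $\mathcal F(C,M)$ for which every $P_f$ is fully exact.*

(b) *The set $C$ contains a neighborhood of $\partial X$ relative to $X$.*

*When they hold, the rule can be chosen as in Theorem 9.*

*Proof* It remains to show that (a) implies (b). Suppose that (a) holds and (b) fails. Then some $\bar x\in\partial X$ lies in the closure of $X\setminus C$. Since $C$ is closed and $\operatorname{int}X$ is dense in $X$, the point $\bar x$ also lies in the closure of the open set $V=(\operatorname{int}X)\setminus C$.

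Choose $c\ne0$ with $c^T(x-\bar x)\ge0$ on $X$, and let $f(x)=c^Tx$. This function belongs to $\mathcal F(C,M)$. By Lemma 10, $\nabla P_f=c$ on $V$, so $\nabla P_f(\bar x)=c\ne0$ by continuity. But $\bar x$ solves (2), which contradicts (E1). □

If $C$ misses a boundary point, and in particular if $C=\emptyset$ and $X\neq\mathbb R^n$, weaker forms of exactness are already impossible. Part (2) below makes no assumption on the values of $P_f$.

**Proposition 12** *Let $\operatorname{int}X\ne\emptyset$ and $\bar x\in\partial X\setminus C$. Consider a finite rule on $\mathcal F(C,M)$ for which every $P_f$ is differentiable and satisfies* (E2).

(1) *For some $f$, the functions $P_f$ and $f$ differ at a local minimizer.*

(2) *If $n\ge2$, then for some $f$ the stationary points of $P_f$ are not precisely the solutions of the variational inequality* (2).

*Proof* Let $V$ be the intersection of $\operatorname{int}X$ with an open ball about $\bar x$ that misses $C$. Choose $c$ as in the preceding proof, fix $\bar y\in V$, and put $h=\bar y-\bar x$. Then $c^Th>0$, and $\bar x+th\in V$ for $0<t\le1$.

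If the first assertion fails, apply Lemma 10 to $f(x)=c^Tx$. It gives $P_f(\bar x+th)\ge P_f(\bar x)+tc^Th$, contrary to $\nabla P_f(\bar x)=0$.

Suppose that $n\ge2$ and the second assertion fails. We claim that if $f\in\mathcal F(C,M)$ has gradient $c$ near two points $x,y\in V$, then

$$f(y)<f(x)\quad\Longrightarrow\quad P_f(y)\le P_f(x). \tag{16}$$

Fix $v\in(f(y),f(x))$. Take a smooth convex body $E$ with $0\in\operatorname{int}E$ and a flat face, chosen so that its gauge $\gamma$ satisfies $\gamma(w)=-c^Tw$ near some $e\in\partial E$. For small $\delta>0$, put $p=x-\delta e$ and $K_x=p+2\delta E$. Choose a smooth $\phi$ on $[0,\infty)$ such that

- $\phi'<0$ on $(0,2\delta)$ and $\phi=0$ on $[2\delta,\infty)$;
- $\phi(t)=\phi(0)-t^4$ near $0$;
- $\phi(t)=f(x)-v+\delta-t$ near $\delta$.

Then $g_x(w)=\phi(\gamma(w-p))$ is $C^2$, equals $f-v$ near $x$, and vanishes outside $\operatorname{int}K_x$. Its only stationary point in $\operatorname{int}K_x$ is the strict maximizer $p$. The same construction for $-f$ gives a body $K_y$ and a function $g_y$ equal to $v-f$ near $y$.

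Let $V'$ be $V$ with the points of $(Q(f,x)\cup Q(f,y))\setminus\{x,y\}$ removed. For small $\delta$, the bodies $K_x$ and $K_y$ are disjoint subsets of $V'$. Since $n\ge2$, a polygonal path in $V'$ joins $x$ to $y$. It contains a subpath $\Lambda$ that joins $\partial K_x$ to $\partial K_y$ and avoids both interiors. Choose a smooth $\psi$ with compact support in $V'$ that equals $1$ near $K_x\cup K_y\cup\Lambda$, and put

$$g=(1-\psi)f+\psi\,(v+g_x-g_y).$$

Then $g\in\mathcal F(C,M)$, $P_g(x)=P_f(x)$ and $P_g(y)=P_f(y)$.

On $Z=\partial K_x\cup\Lambda\cup\partial K_y$ we have $\nabla g=0$, and hence $\nabla P_g=0$. Any two points of $Z$ are joined by a piecewise smooth path in $Z$, so $P_g$ has a constant value $\nu$ there. Since $g$ has no local minimizer in $\operatorname{int}K_x$, (E2) gives $P_g\ge\nu$ on $K_x$. If $P_g(y)>\nu$, then the maximum of $P_g$ over $K_y$ is attained at the only stationary point of $g$ in $\operatorname{int}K_y$. That point is a local minimizer of $g$, and hence of $P_g$. So $P_g$ is constant near it and has further stationary points, a contradiction. Thus $P_g(y)\le\nu\le P_g(x)$, which proves (16).

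Now let $f(x)=c^T(x-\bar x)-\psi_0(x)c^Th$, where $\psi_0$ is smooth, has compact support in $V$, and equals $1$ near $\bar y$. Then $f(\bar x)=f(\bar y)=0$, the gradient of $f$ is $c$ near both points, and $\bar x$ solves (2). For any $w$ with $c^Tw<c^Th$ and all small $t>0$, (16) gives

$$P_f(\bar y+tw)\le P_f(\bar x+th)\le P_f(\bar y+2th).$$

Letting $t\to0$, we obtain first $P_f(\bar y)=P_f(\bar x)$ and then $\nabla P_f(\bar y)^Tw\le\nabla P_f(\bar x)^Th=0$. The admissible vectors $w$ form a neighborhood of $0$, so $\nabla P_f(\bar y)=0$. But $\bar y$ is an interior point with $\nabla f(\bar y)\ne0$, a contradiction. □

## 5 Explicit forms of the penalty function

The cutoff functions in Theorem 9 are not given in closed form. In the following three cases all constants are explicit. The first covers every polynomial of degree at most $p+2$, for a suitable $K$.

**Proposition 13** *Let $0\in X$, $p\ge0$, $K>0$ and $0<\theta<1$. Suppose that $\lambda_{\max}(\nabla^2f(x))\le K\langle x\rangle^p$ and $\|\nabla f(x)\|\le K\langle x\rangle^{p+1}$ on $\mathbb R^n$. Then* (3) *is fully exact with*

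$$\alpha(x)=\frac{\theta}{(p+1)K\langle x\rangle^{p}}.$$

*Proof* Condition (8) holds because $\alpha$ is nonincreasing in $\langle x\rangle$. Since $\|\nabla\alpha\|\le p\alpha/\langle x\rangle$, the left side of (9) is at most $\theta(1+p/2)/(p+1)<1$. For $y\in[x,H(x)]$, (6) gives $\langle y\rangle\le\langle x\rangle(1+\frac1{p+1})$. Now (10) follows from $(1+\frac1{p+1})^p\le e^{p/(p+1)}\le p+1$. □

For a convex body, a constant parameter and a bound on the feasible set suffice.

**Proposition 14** *Suppose that $\{x:\|x\|\le\rho\}\subset X\subset\{x:\|x\|\le R\}$ with $\rho>0$, and that $\|\nabla^2f\|\le M$ on $X$ for a constant $M$. Then* (4), *with the pair given by* (12) *and* (14), *is fully exact for every constant $\alpha>0$ with $10\alpha MR^2<\rho^2$.*

*Proof* Lemmas 7 and 8 give $L\le10MR^2/\rho^2$ on $\mathbb R^n$. Apply Theorem 4. □

Finally, we treat a spherical constraint with bounds known only in a thin feasible shell.

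**Proposition 15** *Let $X$ be the closed unit ball, $0<\delta<1$, and $G,M>0$. Suppose that $\|\nabla f(x)\|\le G$ and $\|\nabla^2f(x)\|\le M$ for $1-\delta\le\|x\|\le1$. Put $z_1=z_2=x$ on $X$, and for $\|x\|=1+d>1$ put*

$$z_1=\frac x{\|x\|},\qquad z_2=(1-\tau(d))z_1,\qquad\tau(d)=\frac{\delta d}{\delta+d}.$$

*Let $t$ be the point of $[0,1]$ nearest to $1-2(1-\|x\|)/\delta$, and let*

$$\alpha(x)=(3t^2-2t^3)\min\Big\{\frac1{10M},\frac\delta{6G}\Big\}.$$

*Then* (4), *with the pair* (12), *is fully exact and equals $f$ for $\|x\|\le1-\delta/2$.*

*Proof* Outside $X$,

$$Dz_1=\frac{I-z_1z_1^T}{\|x\|},\qquad Dz_2=(1-\tau)Dz_1-\tau'z_1z_1^T.$$

Both matrices have norm at most $1$, and $2Dz_1-Dz_2\to I$ as $d\to0$. Since $\tau\le\min\{d,\delta\}$, the segment $[z_1,z_2]$ lies in the shell and $\Gamma\le5$. By Lemma 7, $L(y)\le5M$ and $\|F(y)\|\le3G$ for $\|y\|\ge1-\delta$.

If $\alpha(x)>0$, then the points of $[x,\Pi_X(x)]$ have norm greater than $1-\delta/2$, and $\alpha(x)\|F(x)\|\le\delta/2$. By (6), $\alpha(x)L(y)\le1/2$ for $y\in[x,H(x)]$. Outside $X$ we have $\nabla\alpha=0$. In $X$ we have $\|\nabla\alpha\|\le1/(2G)$, and $\|F\|\le G$ where $\alpha>0$. Thus (8), (9) and (10) hold. □

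## 6 Conclusion

With a point-dependent parameter, the penalty function of Li and Peng is fully exact for every $C^2$ objective and every nonempty closed convex set. When the feasible set has interior points and the prior information is a continuous Hessian bound on a closed set, a fully exact function is computable from finitely many evaluations precisely when the bound covers a feasible neighborhood of the boundary.

Three questions remain. We have not proved necessity for feasible sets with empty interior. We have not treated bounds that become infinite at the boundary. We also do not know whether the lower bound persists when only the locations of the minimizers must be preserved, and neither their values nor the other stationary points. As in [9], all our constructions require projections onto $X$.

## References

1. Ahookhosh, M., Themelis, A., Patrinos, P.: A Bregman forward-backward linesearch algorithm for nonconvex composite optimization: superlinear convergence to nonisolated local minima. SIAM J. Optim. **31**, 653–685 (2021)
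2. Contaldi, G., Di Pillo, G., Lucidi, S.: A continuously differentiable exact penalty function for nonlinear programming problems with unbounded feasible set. Oper. Res. Lett. **14**, 153–161 (1993)
3. De Marchi, A., Themelis, A.: Proximal gradient algorithms under local Lipschitz gradient continuity: a convergence and robustness analysis of PANOC. J. Optim. Theory Appl. **194**, 771–794 (2022)
4. Di Pillo, G., Grippo, L.: Exact penalty functions in constrained optimization. SIAM J. Control Optim. **27**, 1333–1360 (1989)
5. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
6. Hestenes, M.R.: Extension of the range of a differentiable function. Duke Math. J. **8**, 183–192 (1941)
7. Kabgani, A., Ahookhosh, M.: On fundamental properties of high-order forward-backward envelope. arXiv:2511.10421
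8. Kabgani, A., Ahookhosh, M.: Differentiability of the Bregman forward–backward envelope beyond nonsingular curvature. arXiv:2612.43620
9. Li, W., Peng, J.: Exact penalty functions for constrained minimization problems via regularized gap function for variational inequalities. J. Glob. Optim. **37**, 85–94 (2007)
10. Liu, T., Pong, T.K.: Further properties of the forward-backward envelope with applications to difference-of-convex programming. Comput. Optim. Appl. **67**, 489–520 (2017)
11. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Norkin, V.: The exact projective penalty method for constrained optimization. arXiv:2312.02094
13. Patrinos, P., Bemporad, A.: Proximal Newton methods for convex composite optimization. In: Proceedings of the 52nd IEEE Conference on Decision and Control, pp. 2358–2363 (2013)
14. Stella, L., Themelis, A., Patrinos, P.: Forward-backward quasi-Newton methods for nonsmooth optimization problems. Comput. Optim. Appl. **67**, 443–487 (2017)
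15. Stephens, C.P., Baritompa, W.: Global optimization requires global information. J. Optim. Theory Appl. **96**, 575–588 (1998)
16. Themelis, A., Stella, L., Patrinos, P.: Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. SIAM J. Optim. **28**, 2274–2303 (2018)
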